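# The Optimal Worst-Case Feasibility Rate of Lagrangian Dual Flows with a Fixed Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

Lagrangian Dual Flows (Kurtz and Davydov, 2026) impose constraints on a flow matching model by integrating a multiplier with gain $(1-t)^{-p}$. Their guarantee covers $p=2$ under a small-variation assumption. We determine the best uniform guarantee obtainable from any nonnegative scalar gain with a fixed penalty weight. We consider bounded vector fields and smooth equality constraints whose Jacobian Gram matrices have spectrum in $[a,b]$, where $\kappa=b/a>1$. The optimal worst-case violation is of order $(1-t)^{1/(1+\kappa)}$. If the gain is capped at $K$, the optimal terminal violation is of order $K^{-1/(2+2\kappa)}$. For each $K$, a single pair of constraints on $\mathbb R^3$ defeats every such gain, including gains chosen with full knowledge of the problem. A rescaled $p=2$ gain attains both bounds. We also show that the original $p=2$ gain always reaches feasibility when $\sqrt b-\sqrt a<1$ and can fail when $\sqrt b-\sqrt a>1$. Every $p>2$ can fail under arbitrarily small variation.

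## 1 Introduction

Generative models used in robotics and planning often have to meet constraints that become known only after training. Lagrangian Dual Flows (LDF), introduced by Kurtz and Davydov (2026), do this with one vector-Jacobian product per evaluation. A multiplier integrates the constraint residual and pushes the sample toward feasibility. Because generation stops at $t=1$, the integrator is given a gain $(1-t)^{-p}$ that blows up there.

For $p=2$, Kurtz and Davydov prove that the violation is $O((1-t)^\alpha)$ for some $\alpha>0$, provided the Gram matrix of the constraint Jacobian stays close to a constant. For $p>2$ they give evidence of convergence and leave the general case open. It is therefore natural to ask whether small variation is necessary, and how much a better gain could achieve.

We answer both questions for equality constraints. The obstruction is that a nonlinear constraint can deflect the correction sideways. Although its Gram matrix is symmetric everywhere, the constraint can behave like a linear system with a complex eigenvalue. Each correction then adds angular momentum to the residual, and a scalar gain cannot remove it.

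All our results assume a fixed penalty weight, a bounded vector field, and a Gram matrix with spectrum in $[a,b]$ everywhere. Our contributions are the following:

- We prove that no nonnegative scalar gain has a uniform rate better than $(1-t)^{a/(a+b)}$, and we give the corresponding bound for bounded, possibly adaptive, gains (Theorem 3). The hard constraint depends on the gain cap or on the time considered.
- We show that the gain $(a+b)^{-1}(1-t)^{-2}$ and its regularization match these bounds up to constants, with no small-variation assumption (Theorem 1).
- We locate the feasibility threshold of the original $p=2$ gain at $\sqrt b-\sqrt a=1$. For each $p>2$ we give a constraint on which all four assumptions of Kurtz and Davydov hold and feasibility fails (Theorem 5).

Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 states the results, Section 5 discusses their consequences and scope, and Section 6 concludes. The proofs are in the appendices.

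## 2 Related Work

**Primal-dual constrained generation.** The closest result is Theorem 1 of Kurtz and Davydov (2026), whose method descends from the differential multiplier method of Platt and Barr (1987). Other primal-dual approaches to constrained generation (Hadou et al., 2026; Huan et al., 2026; Khalafi et al., 2026) prove guarantees for different algorithms. We know of no earlier lower bound over all LDF gains.

**Absolute stability.** Our upper bound is an application of the circle criterion. The strict form of condition (2) below appears, for an unforced damped oscillator, in Gannot (2019, Theorem 4). We include a short proof because we need the boundary case and a forcing term. The new part is the converse, for arbitrary gains and actual constraint maps.

**Prescribed-time control.** Gains that blow up at a deadline are standard in control (Song et al., 2017). Abdel Aal et al. (2026) bound the full state of a general closed loop from below by a quantity exponentially small in the integrated gain. Our bound uses the structure of LDF. It is polynomial in the gain and applies to the residual alone.

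**Rotating worst cases.** Cycles and spirals give lower bounds for stationary momentum methods (Goujaud et al., 2023; Pasechnyuk-Vilensky and Takáč, 2026), and complex spectra limit acceleration in games (Azizian et al., 2020). We share the idea that rotation obstructs momentum. Here the rotation must come from a symmetric Gram matrix, and one instance must handle all bounded gain signals.

**Wiggly energies.** Small oscillations in an energy can change the averaged gradient flow (Abeyaratne et al., 1996; Menon, 2002). Our construction combines this effect with rank-one lamination (see Müller, 1999). It must work for every direction of the multiplier while respecting exact bounds on the Jacobian.

## 3 Background

*Lagrangian dual flows.* Given a pre-trained vector field $v$, a constraint $g:\mathbb R^n\to\mathbb R^m$ and a constant penalty weight $c\ge0$, we study

$$
\dot x_t=v(x_t,t)-J_g(x_t)^\top\big(\lambda_t+c\,g(x_t)\big),\qquad \dot\lambda_t=k_t\,g(x_t),\qquad \lambda_0=0. \tag{1}
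$$

A *gain* is any measurable, locally bounded $k:[0,1)\to[0,\infty)$. Kurtz and Davydov take $k_t=(1-t)^{-p}$ and $x_0\sim\mathcal N(0,I)$. We omit their optional final projection.

*Problem class.* For $0<a\le b$, let $\mathcal G(a,b)$ be the set of smooth $g$ with $aI\preceq J_gJ_g^\top\preceq bI$ everywhere. Let $\mathcal V(B)$ be the set of $C^1$ fields on $\mathbb R^n\times[0,1)$ with $\|v\|\le B$. Solutions of (1) then exist on $[0,1)$, and extend to $t=1$ if $k$ is bounded. We write

$$\kappa=\frac ba,\qquad \alpha_*=\frac{a}{a+b}=\frac1{1+\kappa}.$$

These conditions imply assumptions (A1) and (A2) of Kurtz and Davydov. Their (A3) asks that $x_t$ be bounded. Their small-variation assumption (A4) asks that, for some $A_*\succ0$,

$$\rho:=\big(\|A_*^{-1}+\tfrac12I\|+1\big)\sup_t\|J_g(x_t)J_g(x_t)^\top-A_*\|<1 .$$

*Scaling.* We use two symmetries of (1).

- *Normalization.* Replacing $g$ by $g/\sqrt\gamma$ and $\lambda$ by $\sqrt\gamma\lambda$ turns $(a,b,c,k)$ into $(a/\gamma,b/\gamma,\gamma c,\gamma k)$.
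- *Magnification.* If $g\in\mathcal G(a,b)$, then so is $g_S(x)=S\,g(x^\circ+x/S)$. When $(x,\lambda)$ solves (1) for $g_S$ and $v\in\mathcal V(B)$, the pair $(x^\circ+x/S,\lambda/S)$ solves it for $g$ and a field in $\mathcal V(B/S)$.

*Objective.* We seek the best bound on $\|g(x_t)\|/(\|g(x_0)\|+B)$ that holds uniformly over the class.

## 4 Limits of Lagrangian Dual Flows

We begin with what can be gained by keeping $p=2$ and changing the constant in front of the gain.

**Theorem 1 (Upper bound).** *Suppose $\gamma>0$ and $\alpha\in(0,\frac12]$ satisfy $\gamma a>\alpha(1-\alpha)$ and*

$$\sqrt{\gamma b-\alpha(1-\alpha)}-\sqrt{\gamma a-\alpha(1-\alpha)}\le1-2\alpha. \tag{2}$$

*There is $C=C(a,b,c,\gamma,\alpha)$ such that, for $T\in[1,2]$, $k_t=\gamma(T-t)^{-2}$, $g\in\mathcal G(a,b)$ and $v\in\mathcal V(B)$,*

$$\|g(x_t)\|+(T-t)\|\lambda_t\|\le C\big(\|g(x_0)\|+B\big)(T-t)^\alpha,\qquad 0\le t<1.$$

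For $\gamma=1/(a+b)$ and $\alpha=\alpha_*$, the two square roots equal $1-\alpha_*$ and $\alpha_*$, so (2) holds. Taking $T=1$ gives the rate $(1-t)^{\alpha_*}$. For $K\ge\gamma$, taking $T=1+\sqrt{\gamma/K}$ gives a gain bounded by $K$ and a terminal violation of order $K^{-\alpha_*/2}$. We now show that no other gain improves on this.

### 4.1 The Hard Constraints

Identify $\mathbb R^2$ with $\mathbb C$ and write $x=(y,z)\in\mathbb C\times\mathbb R$. Our constraints equal $y$ plus a small ripple. Under the force $\mu=\lambda+cg$, the coordinate $z$ acts as a compass needle and quickly records the line spanned by $\mu$. Each value of $z$ activates parallel grooves in the $y$-plane, at an angle $\theta$ to that line. The sample slides along the grooves, so its average velocity is the projection of $-\mu$ onto them:

$$-w(\theta)\mu,\qquad w(\theta):=e^{i\theta}\cos\theta .$$

The Jacobian bounds limit the angle. Normalize so that $a<1<b$, and define $\theta_*\in(0,\pi/2)$ by

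$$\cos^2\theta_*=\frac{ab}{a+b-1}. \tag{3}$$

A *profile* is a smooth, compactly supported function $\Theta:\mathbb C\to[-\theta_*,\theta_*]$.

**Lemma 2 (Deflection).** *For every profile $\Theta$ and all $\Lambda,\varepsilon>0$, there are $\beta>0$ and $g:\mathbb C\times\mathbb R\to\mathbb C$ in $\mathcal G(a,b)$ with the following properties. The second derivatives of $g$ are bounded, and $|g(y,z)-y|\le\varepsilon$. Moreover, suppose that*

$$\dot x_t=-J_g(x_t)^\top\mu_t+f_t$$

*on an interval $[t_0,t_1]$ of length at most $\Lambda$, where $|\mu|\le\Lambda$, $\mu$ is $\Lambda$-Lipschitz, and $\|f\|\le\beta$. Then*

$$\Big|g(x_{t_1})-g(x_{t_0})+\int_{t_0}^{t_1}w\big(\Theta(g(x_t))\big)\mu_t\,dt\Big|\le\varepsilon .$$

The constraint does not depend on the signal $\mu$. On such constraints, the residual and multiplier of LDF follow the *model system*

$$\dot\phi=-w(\Theta(\phi))(\lambda+c\phi),\qquad \dot\lambda=k_t\phi,\qquad \phi_0=r_0>0,\quad\lambda_0=0. \tag{4}$$

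### 4.2 Theoretical Analysis

*Main result.* In the next theorem, the ball $\Omega$ can be chosen to contain a Gaussian $x_0$ with probability as close to one as desired.

**Theorem 3 (Lower bound for all gains).** *Let $0<a<b$ and $c\ge0$. There is $c_0=c_0(a,b,c)>0$ such that the following hold for every $B\ge0$ and every ball $\Omega\subset\mathbb R^3$.*

*(i) For each $K\ge1/(a+b)$ there is $g:\mathbb R^3\to\mathbb R^2$ in $\mathcal G(a,b)$ such that, for all gains $k\le K$, all $v\in\mathcal V(B)$ and all $x_0\in\Omega$,*

$$\min_{0\le t\le1}\|g(x_t)\|\ge c_0\big(\|g(x_0)\|+B\big)K^{-\alpha_*/2}>0.$$

*(ii) For each gain $k$ there are times $t_j\to1^-$ and maps $g_j:\mathbb R^3\to\mathbb R^2$ in $\mathcal G(a,b)$ such that, for all $v\in\mathcal V(B)$ and all $x_0\in\Omega$, the flow for $g_j$ satisfies*

$$\|g_j(x_{t_j})\|\ge c_0\big(\|g_j(x_0)\|+B\big)(1-t_j)^{\alpha_*}>0.$$

In (i) the constraint is chosen before the gain. The bound therefore applies to every adaptive, randomized or learned rule with values in $[0,K]$, even one that knows $g$, $v$ and $x_0$.

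*The role of angular momentum.* Let $W=\operatorname{Im}(\bar\phi\lambda)$. The gain does not appear in $\dot W$, because it moves $\lambda$ parallel to $\phi$. For $c=0$ we have $\dot W=(\operatorname{Im}w)|\lambda|^2$, so a positive deflection makes $W$ grow whenever the multiplier acts. The next lemma measures how much growth is needed to shrink the residual.

Fix a profile with $0\le\Theta\le\theta_*$, equal to $\theta_*$ for $|\phi|\le1$ and to $0$ for $|\phi|\ge2$. We call it the *standard profile*.

**Lemma 4 (The model system).** *Let $a+b=2$ with $a<b$, and use the standard profile. There are $r_0,c_1>0$, depending only on $a$ and $c$, such that for every gain the solution of (4) satisfies*

$$W_t>0\quad\text{and}\quad W_t^{\,a}\,|\phi_t|^{\,b-a}\ge c_1\qquad\text{whenever }|\phi_t|\le\tfrac12. \tag{5}$$

*Moreover, $\limsup_{t\to1^-}(1-t)^{-\alpha_*}|\phi_t|\ge c_1$. If $k\le K$ with $K\ge\frac12$, then $|\phi_t|\ge c_1K^{-\alpha_*/2}$ for all $t$.*

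### 4.3 The Original Gains

If $\sqrt b-\sqrt a<1$, then Theorem 1 applies with $\gamma=1$ and a small $\alpha>0$. The original $p=2$ flow is then feasible on all of $\mathcal G(a,b)$. This threshold cannot be raised, and for $p>2$ there is no positive threshold.

**Theorem 5 (Persistent infeasibility).** *Let $k_t=(1-t)^{-p}$. Suppose that either $p=2$ and $\sqrt b-\sqrt a>1$, or $p>2$ and $b>a$. For all $c,B\ge0$ and every ball $\Omega\subset\mathbb R^4$, there is $g:\mathbb R^4\to\mathbb R^2$ in $\mathcal G(a,b)$ such that, for all $v\in\mathcal V(B)$ and $x_0\in\Omega$, the path $x_t$ is bounded and*

$$\liminf_{t\to1^-}\|g(x_t)\|\ge1 .$$

These trajectories satisfy (A1)–(A3). For $p>2$, take $[a,b]=[1-\epsilon,1+\epsilon]$ with $\epsilon$ small and $A_*=I$. Then (A4) also holds, with $\rho\le5\epsilon/2$. Hence the convergence theorem of Kurtz and Davydov becomes false if $p=2$ is replaced by any larger exponent.

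## 5 Consequences

*The cost of accuracy.* By Theorems 1 and 3, the peak gain needed to guarantee a relative violation $\varepsilon$ is of order $\varepsilon^{-2(1+\kappa)}$. Table 1 evaluates these formulas.

| $\kappa=b/a$ | 2 | 4 | 9 | 100 |
|---|---|---|---|---|
| Optimal exponent $\alpha_*$ | $1/3$ | $1/5$ | $1/10$ | $1/101$ |
| Peak gain | $\varepsilon^{-6}$ | $\varepsilon^{-10}$ | $\varepsilon^{-20}$ | $\varepsilon^{-202}$ |

Table 1: Worst-case orders over $\mathcal G(a,b)$ at a fixed penalty weight.

*The source of the loss.* The dependence of the exponent on $\kappa$ is caused by nonlinearity. For affine $g$, we can apply the proof of Theorem 1 in each eigendirection of the Gram matrix with $\gamma=1/a$. This gives $\alpha=\frac12$ for every $\kappa$.

*Avoiding the bound.* A growing penalty escapes Theorem 3. With $k=0$ and $c$ replaced by $2/(a(1-t))$, we have $\frac{d}{dt}\|g\|\le\sqrt bB-2\|g\|/(1-t)$. It follows that $\|g(x_t)\|\le(\|g(x_0)\|+\sqrt bB)(1-t)$, still with one vector-Jacobian product.

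*Scope.* Theorem 3 concerns guarantees that are uniform over $\mathcal G(a,b)$. Our construction does not keep the product of curvature and initial residual bounded as $K$ grows. On one fixed constraint, a convergent trajectory may eventually decay faster than $(1-t)^{\alpha_*}$. Theorem 5, in contrast, uses one constraint on the whole interval $[0,1)$.

## 6 Conclusion

With a fixed penalty and a nonnegative scalar gain, the best uniform feasibility exponent of LDF on $\mathcal G(a,b)$, $a<b$, is $a/(a+b)$. The choice $p=2$ made by Kurtz and Davydov attains it after division by $a+b$, while larger exponents can lose feasibility altogether. We have not treated matrix-valued gains, inequality constraints, or the original gain at $\sqrt b-\sqrt a=1$.

## References

- O. F. Abdel Aal, J. Chen, J. Viola, and Y. Chen. Fundamental limits of prescribed-time regulation: Gain budgets, accuracy frontiers, and arrival costs. arXiv:2610.17484, 2026.
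- R. Abeyaratne, C. Chu, and R. D. James. Kinetics of materials with wiggly energies. *Philosophical Magazine A*, 73, 1996.
- W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, and G. Gidel. Accelerating smooth games by manipulating spectral shapes. *AISTATS*, 2020.
- O. Gannot. Frequency criteria for exponential stability. arXiv:1910.10855, 2019.
- B. Goujaud, A. Taylor, and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.
- S. Hadou, Y. B. Uslu, and A. Ribeiro. Constrained diffusion models with primal-dual inference. arXiv:2606.17192, 2026.
- Z. Huan, P. Y. Lu, and S. Aeron. Primal-dual flow matching for sample-wise constrained generation. arXiv:2610.12699, 2026.
- S. Khalafi, K. Fallah, S. Cho, D. Ding, J. Anderson, and A. Ribeiro. ConicFlow: Constrained inference-time optimal control for flow matching models. arXiv:2610.14307, 2026.
- V. Kurtz and A. Davydov. Constrained flow matching via Lagrangian dual flows. arXiv:2607.04513, 2026.
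- G. Menon. Gradient systems with wiggly energies and related averaging problems. *Archive for Rational Mechanics and Analysis*, 162:193–246, 2002.
- S. Müller. Variational models for microstructure and phase transitions. *Lecture Notes in Mathematics* 1713, 1999.
- D. Pasechnyuk-Vilensky and M. Takáč. Exact (non-)accelerations of heavy-ball discretizations. arXiv:2611.13584, 2026.
- J. Platt and A. Barr. Constrained differential optimization. *Neural Information Processing Systems*, 1987.
- Y. Song, Y. Wang, J. Holloway, and M. Krstić. Time-varying feedback for regulation of normal-form nonlinear systems in prescribed finite time. *Automatica*, 83:243–251, 2017.

## A Proofs

Symbols introduced inside a proof are local to it unless referred to explicitly. On $\mathbb C$ we use the inner product $\langle u,u'\rangle=\operatorname{Re}(\bar uu')$, and we write $w=w_1+iw_2$.

### A.1 Proof of Theorem 1

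**Step 1 (Time change).** As in Kurtz and Davydov (2026), we pass to logarithmic time. Let $\tau=\log\frac{T}{T-t}$, $\eta=(T-t)\lambda/\gamma$ and $A=J_gJ_g^\top$. With primes denoting $\tau$-derivatives,

$$\eta'=g-\eta,\qquad g'=-\gamma A\eta+Te^{-\tau}(J_gv-cAg).$$

Put $\xi=e^{\alpha\tau}\eta$, $\zeta=1-2\alpha$ and $S=(\gamma A-\alpha(1-\alpha)I)^{1/2}$. Then $e^{\alpha\tau}g=\xi'+(1-\alpha)\xi$ and

$$\xi''+\zeta\xi'+S^2\xi=F,\qquad F:=Te^{(\alpha-1)\tau}(J_gv-cAg).$$

By (2), the spectrum of $S$ lies in $[s_0,s_0+\zeta]$, where $s_0=\sqrt{\gamma a-\alpha(1-\alpha)}>0$.

**Step 2 (Lyapunov function).** Let $\beta=s_0(s_0+\zeta)$ and

$$V=\|\xi'+\tfrac\zeta2\xi\|^2+(\beta+\tfrac{\zeta^2}4)\|\xi\|^2 .$$

This form is positive definite, and

$$V'=-\zeta\|\xi'\|^2-\zeta\|S\xi\|^2-2\langle\xi',(S-\beta S^{-1})S\xi\rangle+\langle2\xi'+\zeta\xi,F\rangle .$$

On $[s_0,s_0+\zeta]$, the function $s-\beta/s$ increases from $-\zeta$ to $\zeta$. So $\|S-\beta S^{-1}\|\le\zeta$, and the first three terms have a nonpositive sum. Therefore

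$$(\sqrt V)'\le\|F\|\le C\big(Be^{-\tau/2}+e^{-\tau}\sqrt V\big).$$

Since $V(0)=\|g(x_0)\|^2$, Grönwall's inequality gives $\sqrt V\le C(\|g(x_0)\|+B)$. Returning to $g$ and $\lambda$ proves the claim. ∎

### A.2 Proof of Lemma 2

We first find the Jacobians needed in a groove and then assemble the grooves. Next we compute the motion under a constant force. Finally we let the force and the angle vary.

Multiplying $\Theta$ by a constant slightly below one changes the integral in the lemma by at most $\varepsilon/2$. We may therefore assume $|\Theta|\le\theta_1<\theta_*$, and we consider only $|\theta|\le\theta_1$. Constants in $O(\cdot)$ depend only on $a$ and $b$. Constants $C$ may also depend on $\Theta$, $\Lambda$ and the choices made in Step 2.

**Step 1 (Admissible Jacobians).** For $z\in\mathbb R$ put

$$e=e^{iz},\quad d=e^{i(z+\theta)},\quad\nu=id,\quad \ell=\sqrt{a+b-1},\quad u=i\ell e-\nu .$$

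Define the real $2\times2$ matrices $N(z,\theta)=u\nu^\top$ and $J_T=I+TN$. The matrix $N$ is $\pi$-periodic in $z$. Since $e=d\cos\theta-\nu\sin\theta$ and $\langle u,e\rangle=\sin\theta$, for every real $T$ we have

$$J_T^\top e=w(\theta)e-(1-T)\nu\sin\theta. \tag{6}$$

The matrix $J_1$ sends the orthonormal basis $(d,\nu)$ to $(d,i\ell e)$. Its squared singular values have sum $a+b$ and product $\ell^2\cos^2\theta>ab$. Both therefore lie in $(a,b)$, as do those of $J_0=I$.

For $T\in[0,1]$, the determinant $\det J_T=1+T(\ell\cos\theta-1)$ is positive. The inverse $J_T^{-1}=I-(T/\det J_T)N$ lies on the segment from $I$ to $J_1^{-1}$. Convexity of the operator norm gives

$$\|J_T\|<\sqrt b,\qquad\|J_T^{-1}\|<1/\sqrt a. \tag{7}$$

By compactness, these hold with a margin uniform in $z$, $|\theta|\le\theta_1$ and $T\in[0,1]$.

**Step 2 (The ripple).** Let $h=\pi/M$ for a large integer $M$. Choose a smooth $1$-periodic function $\chi$ with $-h\le\chi'\le1$ and $\chi'=1$ on some interval.

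For $j=1,\dots,M$, let $\psi_j:\mathbb R\to[0,1]$ be smooth and $\pi$-periodic. We require it to equal $1$ within distance $2h$ of $jh+\pi\mathbb Z$ and $0$ beyond distance $3h$. Let $u_j,\nu_j$ be the values of $u,\nu$ at $z=jh-\theta$. Note that $\nu_j=ie^{ijh}$ does not depend on $\theta$.

Starting from $\Pi_0=1$, define

$$
\begin{aligned}
A_j&=(1+\sqrt h)\,\Pi_{j-1}\,\psi_j(z+\theta)\,u_j,\\
\Pi_j&=\Pi_{j-1}\big[1-\psi_j(z+\theta)\,\chi'(\langle\nu_j,y\rangle/\delta_j)\big].
\end{aligned}
$$

The function $A_j(y,z,\theta)$ has bounded derivatives and does not involve $\delta_j$. We can thus choose the $\delta_j>0$ successively so that $\delta_j\|\chi\|_\infty\|A_j\|_{C^1}\le h^4$. Set

$$H(y,z,\theta)=he^{iz}+\sum_{j=1}^M\delta_jA_j\,\chi(\langle\nu_j,y\rangle/\delta_j),\qquad G_\theta(y,z)=y+H(y,z,\theta).$$

The function $H$ is $2\pi$-periodic in $z$, has bounded derivatives of every order, and is $O(h)$. By the choice of the $\delta_j$,

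$$\partial_zH=ihe^{iz}+O(h^3),\qquad D_yH=(1+\sqrt h)\sum_j(\Pi_{j-1}-\Pi_j)\,u_j\nu_j^\top+O(h^3).$$

At most seven of the $\psi_j(z+\theta)$ are nonzero at any point. For those indices, $u_j\nu_j^\top=N(z,\theta)+O(h)$. Also $0\le\Pi_j\le(1+h)^7$. The sum telescopes, and with $T=1-\Pi_M$ we obtain

$$D_yG_\theta=I+(1+\sqrt h)\,T\,N(z,\theta)+O(h),\qquad -O(h)\le T\le1. \tag{8}$$

Call $\{y:\chi'(\langle\nu_j,y\rangle/\delta_j)=1\}$ the $j$th family of *walls*. On these walls, $T=1$ whenever $\psi_j(z+\theta)=1$.

**Step 3 (Constant force).** Fix $\theta$ and $\mu\in\mathbb C$, and let $\dot x=-J_{G_\theta}(x)^\top\mu+f$ on $[0,S]$. Write $E=1+\int_0^S\|f\|\,dt$. We claim that, for small $h$,

$$|y_S-y_0+S\,w(\theta)\mu|\le O(h^{1/4})\,S|\mu|+CE. \tag{9}$$

This is clear for $\mu=0$. Otherwise, rescale time so that $\mu=e^{i\varphi}$.

*The needle aligns.* We have $\dot z=h\sin(z-\varphi)+O(h^3)+f_z$. Call a time *good* if $z-\varphi$ is within $h$ of $\pi\mathbb Z$, and *bad* otherwise. Let $U$ be $\cos(z-\varphi)$ truncated to $[-\cos h,\cos h]$. Then $\dot U=0$ at almost every good time, and

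$$\dot U\le-\tfrac12h\sin^2h+\|f\|$$

at almost every bad time. Since $|U|\le1$, the bad times have measure at most $CE$. Their total contribution to the motion of $y$ is also at most $CE$.

*The sample slides.* Evaluate $d$ and $\nu$ at $z=\varphi$. At good times $N(z,\theta)=N(\varphi,\theta)+O(h)$, so (6) and (8) give

$$\dot y=-w(\theta)\mu+\big[1-(1+\sqrt h)T\big]\nu\sin\theta+O(h)+f_y. \tag{10}$$

Since $w(\theta)\mu=d\cos\theta$, this proves the $d$-component of (9). It also proves the $\nu$-component if $|\sin\theta|\le h^{1/4}$.

*The walls block sideways motion.* Suppose $|\sin\theta|>h^{1/4}$. Choose $j$ with $jh$ within $h$ of $\varphi+\theta$ modulo $\pi$. Then $\psi_j(z+\theta)=1$ at all good times. Let $\xi=\pm\langle\nu_j,y\rangle$, with the sign chosen so that $\pm\nu_j=\operatorname{sgn}(\theta)\nu+O(h)$. At good times, (10) gives

$$\dot\xi\ge-O(\sqrt h)-\|f\|,$$

and, if $y$ is on a wall of the $j$th family,

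$$\dot\xi\le-h^{3/4}+O(h)+\|f\|\le\|f\| .$$

The first inequality yields $\xi_S-\xi_0\ge-O(\sqrt h)S-CE$.

For the opposite bound, choose $\Psi$ whose derivative is continuous, nonnegative, $\delta_j$-periodic, of mean one, and supported on the values of $\xi$ that belong to walls. Then $\Psi(\xi)-\xi$ is bounded, and $\frac d{dt}\Psi(\xi)\le C\|f\|$ at good times. Hence $\xi_S-\xi_0\le CE$.

Finally, $|y_S-y_0|\le O(S)+E$, so replacing $\pm\nu_j$ by $\operatorname{sgn}(\theta)\nu$ costs at most $O(h)S+CE$. This proves (9).

**Step 4 (Slow variation).** For large $R$, define

$$g(y,z)=y+R^{-1}H\big(Ry,Rz,\Theta(y)\big),\qquad\beta=R^{-1/2}. \tag{11}$$

Its second derivatives are bounded, and $|g-y|\le C/R$. Its Jacobian differs by at most $C/R$ from $J_{G_\theta}(Rx)$ evaluated at $\theta=\Theta(y)$. By Step 2, that matrix is within $O(\sqrt h)$ of $[\,J_T\ \ 0\,]$ for some $T\in[0,1]$. So (7) gives $g\in\mathcal G(a,b)$ when $h$ is small and $R$ is large.

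Cut $[t_0,t_1]$ into at most $\Lambda\sqrt R+1$ pieces of length at most $R^{-1/2}$. On each piece, freeze $\mu$ and $\theta=\Theta(y)$ at their initial values. The speed of $x$ is at most $\sqrt b\Lambda+1$. Therefore $X=Rx$ solves

$$\dot X=-J_{G_\theta}(X)^\top(R\mu)+F,\qquad\|F\|\le C\sqrt R .$$

Apply (9) and divide by $R$. On a piece of length $S$, the increment of $y$ differs from $-Sw(\theta)\mu$ by at most $O(h^{1/4})\Lambda S+C/R$.

Now sum over the pieces, replace the Riemann sum by the integral, and replace $y$ by $g$. The total error is at most $O(h^{1/4})\Lambda^2+CR^{-1/2}$. Choosing first $h$ and then $R$ completes the proof. ∎

### A.3 Proof of Lemma 4

Write $\bar\phi\lambda=Y+iW$. From (4),

$$\dot W=w_2\big(|\lambda|^2+cY\big)-cw_1W,\qquad\tfrac d{dt}|\lambda|^2=2kY. \tag{12}$$

Here $|w|\le1$, $w_1>0$ and $w_2\ge0$. For $|\phi|\le1$ we have $w_2=\omega:=\sin\theta_*\cos\theta_*$. Put $W_1=1+4c/\omega$. Choose $r_0$ so large that $L:=e^{-c}r_0-2$ satisfies $e^{-2c}\omega L/4>W_1$. In particular $L>c$.

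**Step 1 (Angular momentum is created and persists).** Let $t_1$ be the first time with $|\phi|=2$. Until then the solution is real and $\lambda$ is nonnegative and nondecreasing. Thus $2=\phi_{t_1}\ge e^{-c}r_0-\lambda_{t_1}$, that is, $\lambda_{t_1}\ge L$.

Let $t_2$ be the first later time at which $Y=0$ or $|\phi|=\frac12$. Between $t_1$ and $t_2$, (12) gives

$$|\lambda_t|\ge L,\qquad W_t\ge e^{-c}\int_{t_1}^tw_2|\lambda|^2\ge0 .$$

If $Y_{t_2}=0$, then $W_{t_2}=|\phi||\lambda|\ge L/2$. Otherwise $\phi$ has crossed the annulus $\frac12\le|\phi|\le1$ at speed at most $2|\lambda|$, so $\int|\lambda|\ge\frac14$ over the crossing. In both cases $W_{t_2}\ge e^{-c}\omega L/4>e^cW_1$.

While $W\ge W_1$, either $w_2=0$, or $|\phi|\le2$ and $|\lambda|\ge W_1/2\ge c|\phi|$. Either way $\dot W\ge-cW$. Hence $W>W_1$ on $[t_2,1)$.

If $t_1$ or $t_2$ does not exist, then $|\phi|>\frac12$ throughout. In all cases $W\ge0$ on $[0,1)$. At every time with $|\phi|\le\frac12$ we have $|\lambda|\ge2W_1$, and therefore

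$$W\ge1,\qquad\dot W\ge\tfrac\omega2|\lambda|^2,\qquad|\dot\phi|\le2|\lambda|. \tag{13}$$

This step did not use $a+b=2$.

**Step 2 (An almost monotone quantity).** Now let $a+b=2$. Then $\alpha_*=a/2$, $\cos\theta_*=\sqrt{ab}$ and $\sin\theta_*=1-a=(b-a)/2$. For $|\phi|\le\frac12$, write $\lambda/\phi=r+iq$, so that $q=W/|\phi|^2\ge1$. Then

$$\frac{\dot W}W=\frac\omega q\,(r^2+q^2+cr)-c\,ab,\qquad\frac d{dt}\log|\phi|=\omega q-ab\,(r+c).$$

Since $(b-a)ab=2\omega\sqrt{ab}$, the quadratic terms combine into a perfect square:

$$\frac d{dt}\log\big(W^a|\phi|^{b-a}\big)=\frac\omega q\big(D^2+acr\big)-c\,ab^2,\qquad D:=\sqrt a\,r-\sqrt b\,q .$$

We have $D^2+acr\ge D^2+c\sqrt aD\ge-c^2/4$ and $ab^2\le2$. The derivative is thus at least $-c^2-2c$. At the most recent time with $|\phi|=\frac12$, the product $W^a|\phi|^{b-a}$ was at least $\frac14$. This proves (5), with constant $\frac14e^{-c^2-2c}$.

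**Step 3 (Arbitrary gains).** Suppose $|\phi_t|\le\epsilon(1-t)^{a/2}$ for all $t$ near $1$. By (13) and $W\le|\phi||\lambda|$,

$$-\frac d{dt}\frac1W\ge\frac{\omega}{2|\phi|^2}\ge\frac{\omega}{2\epsilon^2}(1-t)^{-a}.$$

Integrating up to $1$ gives $W_t\le C\epsilon^2(1-t)^{-(1-a)}$. The powers of $1-t$ cancel in (5), leaving $W^a|\phi|^{b-a}\le C\epsilon^2$. So $\epsilon$ is bounded below by a positive constant, which proves the claim about the limit superior.

**Step 4 (Bounded gains).** Let $k\le K$ and $A=16/\omega$. Consider a time $t$ with $(1+3A)|\phi_t|<\frac12$. We claim that

$$|\lambda_t|^2\le2KA(1+3A)\,|\phi_t|^2. \tag{14}$$

Suppose not, and put $\Delta=A|\phi_t|/|\lambda_t|>0$. Follow the solution backward from $t$ for a time at most $\Delta$, for as long as $|\phi|\le\frac12$ and $|\lambda-\lambda_t|\le|\lambda_t|/2$. On this stretch, (13) gives

$$|\phi|\le(1+3A)|\phi_t|<\tfrac12,\qquad|\lambda-\lambda_t|\le K\Delta(1+3A)|\phi_t|<|\lambda_t|/2 .$$

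Both inequalities are strict and $\phi_0>2$, so the stretch has the full length $\Delta$. Then (13) gives $W_t\ge\frac\omega8|\lambda_t|^2\Delta=2|\phi_t||\lambda_t|$, which is impossible.

By (14), $W_t\le C\sqrt K|\phi_t|^2$. Substituting in (5) bounds $K^{a/2}|\phi_t|^2$ from below by a positive constant. At all other times $|\phi_t|\ge1/(2+6A)$. Since $K\ge\frac12$, the lemma follows after decreasing $c_1$. ∎

### A.4 Proof of Theorem 3

Normalize so that $a+b=2$, which makes $K\ge\frac12$. Use the standard profile, and take $r_0,c_1$ from Lemma 4. Put $x^\circ=(r_0,0)$ and $\varepsilon_1=\frac12c_1K^{-\alpha_*/2}$.

If $g\in\mathcal G(a,b)$, $\|v\|\le1$ and $k\le K$, then

$$|\dot g|\le\sqrt b+b|\lambda+cg|,\qquad|\dot\lambda|\le K|g|.$$

For $|g(x_0)|\le r_0+1$, the force $\mu=\lambda+cg$ is therefore bounded and Lipschitz with a constant $\Lambda\ge1$ that does not depend on $g$, $v$ or $k$.

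Apply Lemma 2 with this $\Lambda$. For $\|v\|\le\min(1,\beta)$, the pair $(g(x_t),\lambda_t)$ satisfies the integral form of the equations in (4) up to an error $\varepsilon$. Their right-hand side is Lipschitz on bounded sets, uniformly over $k\le K$. For small $\varepsilon$, Grönwall's inequality gives a neighborhood $U$ of $x^\circ$ such that

$$|g(x_t)-\phi_t|\le\min(1,\varepsilon_1)$$

for all $x_0\in U$, all $t$, all such $v$, and all $k\le K$. Lemma 4 then gives $|g(x_t)|\ge\varepsilon_1$.

Now magnify about $x^\circ$, with $S$ so large that $x^\circ+\Omega/S\subset U$ and $B/S\le\min(1,\beta)$. Then $|g_S(x_t)|\ge S\varepsilon_1$, while $|g_S(x_0)|+B\le S(r_0+2)$. This proves (i).

For (ii), Lemma 4 provides $t_j\to1^-$ with $|\phi_{t_j}|\ge\frac12c_1(1-t_j)^{\alpha_*}$. The gain is bounded on $[0,t_j]$. Repeat the argument on that interval with $\varepsilon_1=\frac14c_1(1-t_j)^{\alpha_*}$. ∎

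## B The Gains $(1-t)^{-p}$

We prove Theorem 5 by finding a trapping region for the model and transferring it to LDF.

Normalize by a number $\gamma\in(a,b)$, so that $k_t=\gamma(1-t)^{-p}$. In this appendix, $a$ and $b$ keep their original values, and $\theta_*$ refers to the normalized class. Let $d\sigma=\sqrt{k_t}\,dt$ and $\eta=\lambda/\sqrt{k_t}$. Then $\sigma\to\infty$ as $t\to1^-$, and (4) becomes

$$\phi'=-w(\Theta(\phi))(\eta+\tilde c\phi),\qquad\eta'=\phi-D\eta,\qquad\tilde c=c/\sqrt{k_t}\to0. \tag{15}$$

For $p=2$, the damping is $D=\gamma^{-1/2}$. For $p>2$, take $\sigma=\frac{2\sqrt\gamma}{p-2}(1-t)^{1-p/2}$. Then $D=\frac{p}{(p-2)\sigma}$, and $\tilde c$ is a multiple of $\sigma^{-p/(p-2)}$.

We say that (15) has a *trap* if there are compact sets $\mathcal K'\subset\operatorname{int}\mathcal K$ in $\mathbb C^2$ and numbers $r_0,S,\sigma_0,\epsilon_0>0$ such that:

- (T1) The orbit starting from $(r_0,0)$ at $t=0$ lies in $\mathcal K'$ at time $\sigma_0$.
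- (T2) Every orbit that lies in $\mathcal K$ at a time $\sigma\ge\sigma_0$ has $|\phi|\ge\epsilon_0$ on $[\sigma,\sigma+S]$ and lies in $\mathcal K'$ at time $\sigma+S$.

### B.1 A trap for $p=2$

Take $\gamma=a+b-\sqrt{ab}$ and the standard profile. Put $W=\operatorname{Im}(\bar\phi\eta)$. In Steps 1 and 2 we set $\tilde c=0$, so that $W'=w_2|\eta|^2-DW$.

**Step 1 (The origin repels).** By (3), $\cos^2\theta_*=\sqrt{ab}/\gamma$. For $|\phi|\le1$ this gives

$$\gamma w_1=\sqrt{ab},\qquad(\gamma w_2)^2=\sqrt{ab}\,(\sqrt b-\sqrt a)^2>\gamma w_1 .$$

The last inequality is equivalent to $\operatorname{Re}\sqrt{1/4-\gamma w}>\frac12$. So $s^2+Ds+w=0$ has a root $s$ with $\operatorname{Re}s>0$. Taking imaginary parts shows that $\operatorname{Im}s<0$.

The coordinate $Z=\phi+s\eta$ satisfies $Z'=sZ$ for $|\phi|\le1$. On $\{Z=0\}$ we have $W=(\operatorname{Im}s)|\eta|^2$, which is negative away from the origin. Hence $|Z|$ is comparable to $|(\phi,\eta)|$ on the cone $\{W\ge0\}$.

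**Step 2 (An invariant set).** Let $V=|\phi|^2+|\eta|^2-\epsilon\operatorname{Re}(\bar\phi\eta)$ with $\epsilon$ small. Since $|(1-w)\phi|\le2$,

$$V'\le4|\eta|-(2D-\epsilon)|\eta|^2-\epsilon|\phi|^2+\epsilon D|\phi||\eta|\le-\epsilon'V+C$$

for some $\epsilon'>0$. Thus, for all small $\epsilon_1$ and large $V_1$, the compact set

$$\mathcal K_0=\{W\ge0,\ |Z|\ge\epsilon_1,\ V\le V_1\}$$

is forward invariant, and its last two inequalities are strict at positive times.

Choose $S$ so that the stable linear system with $w=1$ takes $\mathcal K_0$ into $\{|Z|<\epsilon_1\}$ in time $S$. Suppose an orbit from $\mathcal K_0$ had $W=0$ at time $S$. Then $w_2|\eta|^2$ would vanish throughout, so $w\eta=\eta$ and the orbit would solve that linear system. This contradicts invariance. The time-$S$ image of $\mathcal K_0$ therefore lies in the open set $U$ where all three inequalities are strict.

**Step 3 (Restoring the penalty).** Choose a compact neighborhood $\mathcal K'$ of this image and a compact neighborhood $\mathcal K\subset U$ of $\mathcal K'$. For $\tilde c=0$, orbits from $\mathcal K$ keep $W>0$, and hence $\phi\ne0$. Compactness and $\tilde c\to0$ give (T2) for large $\sigma_0$. They also show that all late windows of length $S$ send $\mathcal K_0$ into $\mathcal K'$.

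By Step 1 of Appendix A.3, the orbit from $(r_0,0)$ has $W\ge0$ at all times if $r_0$ is large. By uniqueness it never reaches the origin. After some time $\sigma_1$, independent of $\epsilon_1$ and $V_1$, the term $\tilde c\phi$ is too small to stop $|Z|$ from growing on $\{W\ge0,|\phi|\le1\}$. It is also too small to stop $V$ from decreasing where $V$ is large. Choose $\epsilon_1$ and $V_1$ so that the orbit lies in $\mathcal K_0$ at time $\sigma_1$. It then stays there, and (T1) follows.

### B.2 A trap for $p>2$

Take any $\gamma\in(a,b)$. Fix a smooth, compactly supported $\Theta_1$ that equals $1-|\phi|^2$ for $|\phi|\le4$, and use the profile $\Theta=\epsilon\Theta_1$ with $\epsilon$ small.

**Step 1 (One revolution).** Let $P=(\phi-i\eta)/2$ and $Q=(\phi+i\eta)/2$. Since $w=1+i\Theta+O(\epsilon^2)$, system (15) reads

$$
\begin{aligned}
P'&=-iP+\tfrac12\big[(\Theta-D)(P-Q)-\tilde c(P+Q)\big]+\mathcal E,\\
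Q'&=iQ+\tfrac12\big[(\Theta+D)(P-Q)-\tilde c(P+Q)\big]+\mathcal E .
\end{aligned}
$$

Here and below, $\mathcal E$ denotes a term of size $O\big((\epsilon^2+\sigma^{-2})(|P|+|Q|)\big)$.

Suppose $\sigma$ is large and $|P|+|Q|\le3$. Over a window of length $2\pi$, the variables $e^{i\sigma}P$ and $e^{-i\sigma}Q$ change by $O((\epsilon+\sigma^{-1})(|P|+|Q|))$. The coefficients $D$ and $\tilde c$ change by $O(\sigma^{-2})$. Freezing all four in the brackets therefore costs only another $\mathcal E$.

In $|P+Q|^2(P-Q)$, the term of frequency $-1$ is $|P|^2P$, and the term of frequency $+1$ is $-|Q|^2Q$. Integrating over the window gives

$$
\begin{aligned}
P^+&=\big[1+\pi\epsilon(1-|P|^2)-\pi(D+\tilde c)\big]P+\mathcal E,\\
Q^+&=\big[1-\pi\epsilon(1-|Q|^2)-\pi(D+\tilde c)\big]Q+\mathcal E .
\end{aligned} \tag{16}
$$

**Step 2 (Late times).** Suppose $\sigma\ge\epsilon^{-2}$, $|P|\le2$ and $|Q|\le\min(\frac12,2|P|)$. Then (16) gives

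$$|P^+|=\big[1+\pi\epsilon(1-|P|^2)+O(\epsilon^2)\big]|P|,\qquad|Q^+|\le(1-\tfrac34\pi\epsilon)|Q|+O(\epsilon^2)|P| .$$

For small $\epsilon$, the set $\mathcal K=\{\frac34\le|P|\le2,\ |Q|\le\frac12\}$ is thus mapped into a fixed compact subset $\mathcal K'$ of its interior. During the window, $|\phi|\ge|P|-|Q|\ge\frac18$. This is (T2).

While $0<|P|\le\frac34$, the same estimates preserve $|Q|\le\min(\frac12,2|P|)$ and give $|P^+|\ge(1+\epsilon)|P|$. Such an orbit eventually enters $\mathcal K$.

**Step 3 (Early times).** Let $\varrho=|Q|/|P|$. For $|P|,|Q|\le\frac12$ and $\varrho\le2$, (16) gives

$$\varrho^+\le(1-\epsilon)\varrho+O(\epsilon^2+\sigma^{-2}).$$

For small $\epsilon$, the quantity $\max(\varrho,1)$ therefore grows by at most $O(\sigma^{-2})$ per window. Fix $\sigma_1$, independently of $\epsilon$, so that these increments sum to less than $\frac12$ from $\sigma_1$ on.

Up to time $\sigma_1$, the orbit solves a linear system whose coefficients are within $O(\epsilon)$ of those for $w=1$. The solution for $w=1$ is real and nonzero, so it has $\varrho=1$. Hence $\varrho(\sigma_1)\le\frac32$ for small $\epsilon$, uniformly in $r_0$.

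Finally, choose $r_0$ so small that $|P|,|Q|\le\frac12$ up to time $\epsilon^{-2}+2\pi$. Then $\varrho\le2$ at the start of the first window after $\epsilon^{-2}$, and Step 2 gives (T1).

### B.3 Proof of Theorem 5

**Step 1 (Wrapping the needle).** In (11), the coordinate $z$ can wind forever. To keep the sample bounded, we replace it by the angle of a point $\xi\in\mathbb C$. Let $\zeta:[0,\infty)\to[0,1]$ be smooth, equal to $0$ on $[0,\frac14]$ and to $1$ on $[\frac12,\infty)$. With $H$, $R$ and the slightly reduced profile of Appendix A.2, define

$$\tilde g(y,\xi)=y+R^{-1}\zeta(R|\xi|)\,H\big(Ry,\arg\xi,\Theta(y)\big).$$

This map is smooth because $H$ is $2\pi$-periodic in its second argument. Its $\xi$-derivative is $O(h)$. Its $y$-derivative has the form (8) with $T$ replaced by $\zeta T$, up to an error $C/R$. By (7), $\tilde g$ lies in the normalized class for small $h$ and large $R$.

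Where $R|\xi|>\frac12$, we have $\tilde g=g(y,z)$ with $z=R^{-1}\arg\xi$, lifted continuously along the path. There $|\xi|$ changes only through $v$, and the correction term in the equation for $z$ is multiplied by $(R|\xi|)^{-2}$.

If $x_0$ is close to $x^\circ=(r_0,1/R)$ and $v$ is small, then $R|\xi|$ stays as close to $1$ as we wish. So, while $|\mu|\le\Lambda$, the pair $(y,z)$ solves the equation of Lemma 2 in the time $\sigma$, with $\mu=\eta+\tilde c\,\tilde g$ and $\|f\|\le\beta$. Here we use that $dt/d\sigma\le\gamma^{-1/2}$.

**Step 2 (Transferring the trap).** Consider the initial interval up to $\sigma_0$, and all later windows of length $S$ that start with $(\tilde g,\eta)\in\mathcal K$. As in Appendix A.4, one constant $\Lambda$ bounds their lengths, the force $\mu$, and its Lipschitz constant. This constant depends on neither the window nor the constraint.

Apply Lemma 2 with this $\Lambda$ and a small $\varepsilon$. By Grönwall's inequality, on each window the pair $(\tilde g,\eta)$ stays within

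$$\tfrac12\min\big\{\epsilon_0,\operatorname{dist}(\mathcal K',\mathbb C^2\setminus\mathcal K)\big\}$$

of the model orbit with the same starting point. On the initial interval it stays equally close to the orbit from $(r_0,0)$.

By (T1), (T2) and induction, the pair lies in $\mathcal K$ at every time $\sigma_0+jS$, and $|\tilde g|\ge\epsilon_0/2$ from $\sigma_0$ on. The residual is also bounded above, so $y$ is bounded. Step 1 bounds $\xi$.

These conclusions hold for all $x_0$ near $x^\circ$ and all sufficiently small $v$. A large enough magnification about $x^\circ$ extends them to all $x_0\in\Omega$ and $v\in\mathcal V(B)$. It also raises the lower bound on the residual above $1$ once the normalization is undone. ∎
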